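# Learning Every Convex Covariance Model from One Observation in Polynomial Time: A Nearly Optimal Oracle Inequality with Applications to Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian process or a variance-components model requires estimating an $n\times n$ covariance matrix with $k$ free parameters, often from a single vector. The likelihood is not concave, and global guarantees for maximizing it efficiently have required many replicates or special kernels. We give a polynomial-time estimator for every convex $k$-dimensional set of covariance matrices. From one observation, its expected error is $O(k\sqrt{1+\log\kappa})$, where $\kappa$ bounds the range of eigenvalues in the model. The bound does not otherwise depend on $n$, and every estimator has worst-case error at least of order $k$. The result is an oracle inequality that also covers misspecified and non-Gaussian data. The estimator follows the concave–convex procedure, but replaces each minimization by a draw from a log-concave density. A Stein identity for the whole trajectory bounds the cost of reusing the observation by a small multiple of the estimator's own error. As applications, we obtain nearly optimal excess risk for Gaussian process regression over any convex family of kernels, and excess risk nearly linear in the number of components for additive kernels with unknown length-scales.

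## 1 Introduction

Structured covariance matrices underlie many learning methods, including Gaussian process regression (Rasmussen and Williams, 2006), automatic relevance determination (Wipf and Nagarajan, 2007) and mixed models (Rao, 1972). Their common core is the linear covariance model of Anderson (1970),
$$
y\sim N(0,\Sigma),\qquad \Sigma=K_0+\theta_1K_1+\dots+\theta_kK_k,
$$
with known symmetric $n\times n$ matrices $K_j$. In these applications the entire data set is usually one draw of $y$. The parameters are fitted by climbing the likelihood, which can have several local maxima even in small models (Reiss and Ogden, 2009; Gross et al., 2012; Sturmfels et al., 2020).

Several lines of work give conditions under which the fit can be trusted. Zwiernik et al. (2017) show that likelihood maximization behaves like a convex problem when the number of independent replicates is about $14n$. For Toeplitz models, Busbib and Wiesel (2025) prove that the stationary point is unique when the sample covariance is close to the truth, which again requires at least $n$ replicates. For one realization, Chen et al. (2021) analyze stochastic gradient descent on variance parameters, assuming bounded iterates and a prescribed eigenvalue decay. Qaqish et al. (2026) determine the asymptotic behavior of the maximum likelihood estimator for the three parameters of a Gaussian kernel. Least-squares estimators apply to every linear model, but their standard squared-error bound is of order $k\kappa^2$ when $I\preceq\Sigma\preceq\kappa I$. In kernel regression $\kappa$ is typically of order $n$, so this bound is uninformative.

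Two difficulties stand in the way of a general result. The first is the nonconvexity of the likelihood. The second is that an iterative method uses the same vector $y$ in every round, so it may drift toward a covariance whose errors happen to be invisible on that vector. Sample splitting is not a general remedy, because one Gaussian vector with unknown covariance cannot be divided into independent informative parts (Dharamshi et al., 2024). We ask whether every linear covariance model can nevertheless be learned from one observation, in polynomial time, with error proportional to its number of parameters.

We show that it can, up to a factor $\sqrt{1+\log\kappa}$. The result holds for every convex model of dimension $k$. The matrices $K_j$ need not be positive semidefinite, commute, or satisfy any rank or incoherence condition. The data need not follow the model: misspecification adds a constant multiple of a Fisher divergence. The dependence on $k$ is optimal. To our knowledge, no published polynomial-time method for general linear covariance models has a one-sample error bound that is even polynomial in $k$, $\log n$ and $\log\kappa$.

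The method combines familiar ingredients. Linearizing the log-determinant gives the concave–convex procedure (Yuille and Rangarajan, 2003; Wipf and Nagarajan, 2007), which is a Bregman proximal method (Faust et al., 2023). Sampling in place of minimizing is the exponential mechanism (McSherry and Talwar, 2007). Randomization is a known protection against adaptive reuse of data (Dwork et al., 2015; Pensia et al., 2018), and Fisher information has been used to measure what an algorithm reveals (Hannun et al., 2021). Our use of Stein's identity (Stein, 1981) is closest to the analysis of exponential weights by Leung and Barron (2006). The new step is to apply that identity to an entire optimization trajectory. The Fisher information of the trajectory turns out to be bounded by the same loss that drives the proximal method toward the truth. No covering argument is needed.

Section 2 introduces the model, the losses and the deterministic iteration. Section 3 presents the estimator, its oracle inequality, its running time and the lower bounds. Section 4 treats Gaussian process regression, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

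## 2 Convex Covariance Models and the Concave–Convex Iteration

This section fixes the setting and isolates the term that makes a single observation difficult.

### 2.1 Data Model and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\langle A,A'\rangle=\operatorname{Tr}(AA')$ for symmetric matrices, and $\preceq$ for the positive semidefinite order. We observe one random vector $y\in\mathbb R^n$.

**Condition 1 (Convex model).** The model $\mathcal C$ is a compact convex set of symmetric $n\times n$ matrices whose affine hull has dimension $k\ge1$. For a known positive definite $U$ and a known $\kappa>1$, every $\Sigma\in\mathcal C$ satisfies $\kappa^{-1}U\preceq\Sigma\preceq U$.

**Condition 2 (Smooth data distribution).** The vector $y$ has a positive, continuously differentiable density $p$, with $\mathbb E\|y\|^2<\infty$ and $\mathbb E\|\nabla\log p(y)\|^2<\infty$.

Throughout, $\ell=1+\log\kappa$. Let $\Sigma_\star\in\mathcal C$ be a fixed reference matrix, unknown to the estimator. We measure its misspecification by the Fisher divergence
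$$
J(\Sigma_\star)=\mathbb E\big\|\Sigma_\star^{1/2}\{\nabla\log p(y)+\Sigma_\star^{-1}y\}\big\|^2 .
$$
It vanishes when $y\sim N(0,\Sigma_\star)$. If $y\sim N(0,\Gamma)$, then
$$
J(\Sigma_\star)=\operatorname{Tr}(\Sigma_\star^{-1}\Gamma)+\operatorname{Tr}(\Gamma^{-1}\Sigma_\star)-2n. \tag{1}
$$

For a positive definite $\Sigma$, put
$$
z=\Sigma_\star^{-1/2}y,\qquad B(\Sigma)=\Sigma_\star^{1/2}\Sigma^{-1}\Sigma_\star^{1/2}-I,
$$
and let $b_1,\dots,b_n$ be the eigenvalues of $B(\Sigma)$. For $\Sigma\in\mathcal C$ we have $1+b_i\in[\kappa^{-1},\kappa]$. We use three losses:
$$
\begin{aligned}
R(\Sigma)&=\|B(\Sigma)z\|^2=\big\|\Sigma_\star^{1/2}(\Sigma^{-1}y-\Sigma_\star^{-1}y)\big\|^2,\\
\Psi(\Sigma)&=\sum_{i=1}^n\psi(b_i),\qquad \psi(b)=\min(b^2,|b|),\\
D(\Sigma_\star,\Sigma)&=\operatorname{Tr}(\Sigma^{-1}\Sigma_\star)-\log\det(\Sigma^{-1}\Sigma_\star)-n .
\end{aligned}
$$
The loss $R$ is the error in the vector $\Sigma^{-1}y$ that determines kernel predictions. The loss $\Psi$ equals the squared relative Frobenius error whenever it is at most one. The loss $D$ is twice the Kullback–Leibler divergence $\mathrm{KL}\{N(0,\Sigma_\star)\,\|\,N(0,\Sigma)\}$. All three are totals over the $n$ coordinates, so the parametric order is $k$.

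**Example 2.1 (Kernel combinations).** Take $\Sigma=\sum_j\theta_jK_j$ with Gram matrices $K_j$, one of which is the identity, and let $\theta$ range over a box. This covers multiple kernel learning and variance components with unknown noise level.

**Example 2.2 (Multi-task kernels).** Take $\Sigma=\sigma^2I+\sum_jW_j\otimes K_j$, where the task covariances satisfy $0\preceq W_j\preceq aI$. This model is convex, but it is not generated by finitely many kernels with nonnegative weights.

**Example 2.3 (General linear models).** Toeplitz matrices, correlation matrices and covariances with prescribed zeros are described by affine constraints. Intersecting any such affine space with $\{\kappa^{-1}U\preceq\Sigma\preceq U\}$ gives a compact convex model.

### 2.2 The Likelihood and Its Majorization

Up to a constant, twice the negative log-likelihood is
$$
L(\Sigma)=y^\top\Sigma^{-1}y+\log\det\Sigma .
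$$
The first term is convex and the second is concave. Given an iterate $\Sigma_{t-1}$, the concave–convex procedure minimizes the convex function
$$
F_t(\Sigma)=y^\top\Sigma^{-1}y+\operatorname{Tr}(\Sigma_{t-1}^{-1}\Sigma). \tag{2}
$$
This function differs from $L(\Sigma)+D(\Sigma,\Sigma_{t-1})$ by a constant. A proximal step of this form approaches $\Sigma_\star$ when
$$
G(\Sigma)=\langle\nabla L(\Sigma),\Sigma-\Sigma_\star\rangle
$$
is positive at the new iterate. Since $\nabla L(\Sigma)=\Sigma^{-1}-\Sigma^{-1}yy^\top\Sigma^{-1}$, writing $B=B(\Sigma)$ gives
$$
G(\Sigma)=\|Bz\|^2+\{z^\top Bz-\operatorname{Tr}B\}. \tag{3}
$$

If $z$ is standard normal and $\Sigma$ is fixed, the term in braces has mean zero. This is why the population likelihood has no spurious stationary point, as Busbib and Wiesel (2025) observe for Toeplitz models. The situation changes when $\Sigma$ depends on $y$. If $B=b\,vv^\top$ for a unit vector $v$ orthogonal to $z$, then $G=-b$, which can be very negative. The estimator must keep its iterates from finding such directions.

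## 3 The Tempered Iteration and Its Risk

We first define the estimator and establish the identity that controls the second term of (3). We then give the risk bound, the running time and the lower bounds.

### 3.1 Sampling in Place of Minimization

Define the number of rounds, the weights and the inverse temperatures by
$$
T=1+\lceil 7\ell\log(2n)\rceil,\qquad
w_t=\Big(1+\frac1{6\ell}\Big)^{t-T},\qquad
\beta_t=\frac1{12}\sqrt{\frac{w_t}{\ell}} . \tag{4}
$$
The estimator is computed as follows.

1. Set $\Sigma_0=U$. This matrix need not belong to $\mathcal C$.
2. For $t=1,\dots,T$, draw $\Sigma_t$ from the density on $\mathcal C$ proportional to $\exp\{-\beta_tF_t(\Sigma)\}$, with respect to Lebesgue measure on the affine hull of $\mathcal C$.
3. Draw an independent index $\tau\in\{1,\dots,T\}$ with probabilities proportional to $w_t$, and return $\widehat\Sigma=\Sigma_\tau$.

Every density in Step 2 is log-concave. The only inputs are $y$, $\mathcal C$, $U$ and $\kappa$. From here on, expectations are taken over both $y$ and the random draws.

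### 3.2 A Stein Identity for the Trajectory

**Proposition 1.** *Assume Conditions 1 and 2, and fix $\Sigma_\star\in\mathcal C$. There is a random vector $\xi\in\mathbb R^n$ such that*
$$
\mathbb E\{z^\top Mz-\operatorname{Tr}M\}=\mathbb E\{\xi^\top Mz\} \tag{5}
$$
*for every bounded measurable matrix-valued function $M=M(\Sigma_1,\dots,\Sigma_T)$, and*
$$
\mathbb E\|\xi\|^2\le J(\Sigma_\star)+4\sum_{t=1}^T\beta_t^2\,\mathbb ER(\Sigma_t). \tag{6}
$$

In a well-specified model, $\xi$ is the gradient in $z$ of the conditional log-density of the trajectory. Thus $\mathbb E\|\xi\|^2$ is the total Fisher information that the trajectory carries about the data.

Taking $M=B(\Sigma_t)$ in (5) and using (3) gives
$$
\mathbb EG(\Sigma_t)\ge\tfrac12\mathbb ER(\Sigma_t)-\tfrac12\mathbb E\|\xi\|^2 .
$$
By (6), the cost of reusing $y$ is a weighted sum of the losses along the trajectory. The schedule (4) makes this sum small enough to be absorbed by the progress of the iteration.

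### 3.3 An Oracle Inequality and Its Computational Cost

**Theorem 1 (Learning a convex covariance model from one observation).** *Assume Conditions 1 and 2. For every $\Sigma_\star\in\mathcal C$,*
$$
\begin{aligned}
\mathbb ER(\widehat\Sigma)&\le450\,k\sqrt\ell+11\,J(\Sigma_\star),\\
\mathbb E\Psi(\widehat\Sigma)&\le700\,k\sqrt\ell+18\,J(\Sigma_\star),\\
\mathbb ED(\Sigma_\star,\widehat\Sigma)&\le\ell\,\big\{700\,k\sqrt\ell+18\,J(\Sigma_\star)\big\}.
\end{aligned}
$$

We have not optimized the constants. When $\kappa$ is polynomial in $n$ and the model is correct, the first two bounds are $O(k\sqrt{\log n})$. Because the dependence on $\kappa$ is weak, a very generous range of eigenvalues can be supplied at little cost.

Exact sampling is not required. We measure computation by real arithmetic operations and membership queries, as is standard for log-concave sampling.

**Proposition 2.** *Suppose that $\mathcal C$ is given by a one-to-one affine parametrization over a convex body $\Theta\subset\mathbb R^k$ with a membership oracle. Suppose also that $\Theta$ lies between two known concentric balls whose radii have ratio $\gamma$. Then the estimator can be implemented with approximate sampling in time polynomial in*
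$$
n,\quad k,\quad \ell,\quad \log(2\gamma),\quad\log(2+y^\top U^{-1}y).
$$
*The three bounds in Theorem 1 increase by at most $2+J(\Sigma_\star)$, $1$ and $\ell$, respectively.*

**Remark 1 (Replicates and fixed effects).** With $N$ independent draws from $N(0,\Sigma_\star)$, apply Theorem 1 to the model $\{I_N\otimes\Sigma:\Sigma\in\mathcal C\}$. This gives $\mathbb E\Psi(\widehat\Sigma)\le700k\sqrt\ell/N$ for every $N\ge1$.

If $y$ has an unknown mean in a known subspace, let the columns of $Q$ be a basis of its orthogonal complement. The theorem then applies to the error contrasts $Q^\top y$. Their covariances $Q^\top\Sigma Q$ form a convex model of dimension at most $k$, with the same $\kappa$.

### 3.4 Near Optimality

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. For all $n\ge k\ge1$ and $\kappa\ge256$, there is a model satisfying Condition 1 in which every positive definite estimator $\widetilde\Sigma$, based on $y\sim N(0,\Sigma_\star)$, satisfies*
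$$
\sup_{\Sigma_\star\in\mathcal C}\mathbb ER(\widetilde\Sigma)\ge ck,\qquad
\sup_{\Sigma_\star\in\mathcal C}\mathbb E\Psi(\widetilde\Sigma)\ge ck,\qquad
\sup_{\Sigma_\star\in\mathcal C}\mathbb ED(\Sigma_\star,\widetilde\Sigma)\ge ck\ell .
$$

These bounds follow from a standard two-point prior in each coordinate, and they place no restriction on computation. In the worst case over models, Theorem 1 is therefore within a factor $O(\sqrt\ell)$ of optimal for each of the three losses.

## 4 Application to Gaussian Process Regression

Suppose that
$$
y=f+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I), \tag{7}
$$
where $\sigma^2$ is known and $f$ is a random vector of function values, independent of $\varepsilon$, with $\mathbb E\|f\|^2<\infty$. The distribution of $f$ is unknown and need not be Gaussian. We compare an estimator $\widehat f$ with the Bayes rule that knows this distribution:
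$$
\mathcal E(\widehat f)=\mathbb E\|\widehat f-f\|^2-\mathbb E\|\mathbb E(f\mid y)-f\|^2 .
$$
The Gaussian process fit with kernel matrix $\widehat\Sigma-\sigma^2I$ is $\widehat f=y-\sigma^2\widehat\Sigma^{-1}y$.

**Corollary 1 (Kernel learning over a convex family).** *Assume (7) and Condition 1, and suppose that $\Sigma\succeq\sigma^2I$ for all $\Sigma\in\mathcal C$. Then*
$$
\mathcal E(\widehat f)\le\sigma^2\Big\{900\,k\sqrt\ell+24\inf_{\Sigma_\star\in\mathcal C}J(\Sigma_\star)\Big\}.
$$

For a correct model, the excess risk per data point is $O(\sigma^2k\sqrt\ell/n)$, whatever the inputs and the spectra of the kernels. The proof of Proposition 3 shows that order $\sigma^2k/n$ cannot be avoided.

The misspecification term also lets us treat hyperparameters that enter the kernel nonlinearly. For arbitrary inputs $x_1,\dots,x_n\in\mathbb R^d$, consider the additive kernel
$$
K_{ii'}=\sigma^2\sum_{j=1}^d a_j\exp\{-s_j(x_{ij}-x_{i'j})^2\}. \tag{8}
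$$
Its $d$ amplitudes and $d$ inverse squared length-scales are unknown. We assume only that $a_j\ge0$, $\sum_ja_j\le a$ and $s_j\in[s_-,2^Hs_-]$, for known $a\ge1$, $s_->0$ and a known integer $H\ge1$.

**Corollary 2 (Unknown amplitudes and length-scales).** *Assume (7) with $f\sim N(0,K)$ and $K$ as in (8). There is a polynomial-time estimator $\widehat f$ such that*
$$
\mathcal E(\widehat f)\le C\sigma^2\,dH\log^{3/2}(2na)
$$
*for an absolute constant $C$.*

A grid search over these hyperparameters would take time exponential in $d$. The estimator in Corollary 2 instead works in a linear space of dimension $O\{dH\log(2na)\}$ that approximates every kernel of the form (8).

## 5 Discussion

The nonconvexity of the Gaussian likelihood does not prevent efficient learning of a convex covariance model from one observation. Solving $O(\ell\log(2n))$ log-concave sampling problems gives an error that is linear in the number of parameters. The guarantee is statistical: the estimator need not maximize the likelihood, and we make no claim about arbitrary local maxima.

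The remaining factor $\sqrt\ell$ has a specific source. The iteration spends about $\ell$ rounds near its final inverse temperature $\beta$. Bound (6) can be absorbed only if $\ell\beta^2$ is small, while sampling contributes an error of order $k/\beta$. We do not know whether a polynomial-time estimator can attain $O(k)$ for arbitrarily large $\kappa$.

Our risk bounds hold in expectation, and the prediction bounds concern the observed inputs. Exponential tail bounds and guarantees at new inputs would need further arguments. General log-concave samplers are also expensive, so it would be useful to find cheaper randomized steps that satisfy an analogue of Proposition 1.

# Supplementary Materials

In Sections S1–S5, fix $\Sigma_\star\in\mathcal C$ and write $J=J(\Sigma_\star)$ and $B_t=B(\Sigma_t)$. The operator norm of $B_t$ is at most $\kappa$, and $\mathbb E\|z\|^2<\infty$. All expected losses are therefore finite.

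## S1 Proof of Proposition 1

Let $q$ be the density of $z$ and put $s(z)=z+\nabla\log q(z)$. Since $\nabla\log q(z)=\Sigma_\star^{1/2}\nabla\log p(y)$, we have $\mathbb E\|s(z)\|^2=J$.

*The score of the trajectory.* For $\Sigma\in\mathcal C$ we have $y^\top\Sigma^{-1}y=\|z\|^2+z^\top B(\Sigma)z$. The term $\|z\|^2$ cancels when each sampling density is normalized. The conditional density of $\omega=(\Sigma_1,\dots,\Sigma_T)$ given $z$ is thus
$$
\pi(\omega\mid z)=\prod_{t=1}^T
\frac{\exp[-\beta_t\{z^\top B_tz+\operatorname{Tr}(\Sigma_{t-1}^{-1}\Sigma_t)\}]}
{\int_{\mathcal C}\exp[-\beta_t\{z^\top B(\Sigma)z+\operatorname{Tr}(\Sigma_{t-1}^{-1}\Sigma)\}]\,d\Sigma}.
$$
Because $\mathcal C$ is compact, we may differentiate under the integrals. This gives
$$
\zeta:=\nabla_z\log\pi(\omega\mid z)=-2\sum_{t=1}^T\beta_t(B_t-\bar B_t)z,
\qquad
\bar B_t=\mathbb E(B_t\mid z,\Sigma_1,\dots,\Sigma_{t-1}).
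$$

Set $\xi=s(z)+\zeta$. The summands of $\zeta$ are martingale differences for a filtration whose initial $\sigma$-field is generated by $z$. They are therefore orthogonal in $L^2$ to one another and to $s(z)$. Subtracting a conditional mean does not increase a second moment, so
$$
\mathbb E\|\xi\|^2=J+4\sum_t\beta_t^2\,\mathbb E\|(B_t-\bar B_t)z\|^2
\le J+4\sum_t\beta_t^2\,\mathbb E\|B_tz\|^2 .
$$
This is (6).

*Integration by parts.* For a bounded measurable $M$, define the vector field
$$
\phi(z)=\int M(\omega)z\,\pi(\omega\mid z)\,d\omega .
$$
It is continuously differentiable, with
$$
\operatorname{div}\phi(z)=\mathbb E(\operatorname{Tr}M+\zeta^\top Mz\mid z).
$$
For some finite constant $C$ we have $\|\phi(z)\|\le C\|z\|$ and $|\operatorname{div}\phi(z)|\le C(1+\|z\|^2)$. By Condition 2 and the Cauchy–Schwarz inequality, both $q\phi$ and $\operatorname{div}(q\phi)$ are integrable. Multiplying by a smooth cutoff and letting its radius grow shows that $\int\operatorname{div}(q\phi)=0$. Hence
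$$
\mathbb E\{\operatorname{Tr}M+\zeta^\top Mz\}
=-\mathbb E\{\phi(z)^\top\nabla\log q(z)\}
=\mathbb E\big[\{z-s(z)\}^\top Mz\big].
$$
Rearranging gives (5). ∎

## S2 Proof of Theorem 1

We use two lemmas, proved in Sections S3 and S4. The first describes one sampling step, and the second compares two of the losses.

**Lemma S1.** *For $t=1,\dots,T$,*
$$
\mathbb ED(\Sigma_\star,\Sigma_t)+\mathbb EG(\Sigma_t)\le\mathbb ED(\Sigma_\star,\Sigma_{t-1})+k/\beta_t .
$$

**Lemma S2.** *Every $\Sigma\in\mathcal C$ satisfies $D(\Sigma_\star,\Sigma)\le\ell\,\Psi(\Sigma)$. Moreover, $D(\Sigma_\star,U)\le n\ell$.*

*Proof of Theorem 1.* Define
$$
d_t=\mathbb ED(\Sigma_\star,\Sigma_t),\qquad r_t=\mathbb ER(\Sigma_t),\qquad
S=\sum_{t=1}^Tw_tr_t,\qquad\mathcal I=\mathbb E\|\xi\|^2 .
$$
Since $4\beta_t^2=w_t/(36\ell)$, inequality (6) reads
$$
\mathcal I\le J+\frac S{36\ell}. \tag{S1}
$$

*Step 1: two uses of the Stein identity.* Take $M=B_t$ in (5). Together with (3), this gives
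$$
\mathbb EG(\Sigma_t)=r_t+\mathbb E(\xi^\top B_tz)\ge\tfrac12r_t-\tfrac12\mathcal I. \tag{S2}
$$
Next take $M=\psi(B_t)$, where $\psi$ acts on the eigenvalues. Since $0\le\psi(b)\le b^2$ and $\psi(b)\le|b|$,
$$
z^\top\psi(B_t)z\le\|B_tz\|^2,\qquad\|\psi(B_t)z\|\le\|B_tz\| .
$$
Consequently,
$$
\mathbb E\Psi(\Sigma_t)=\mathbb E\{z^\top\psi(B_t)z\}-\mathbb E\{\xi^\top\psi(B_t)z\}
\le\tfrac32r_t+\tfrac12\mathcal I. \tag{S3}
$$

*Step 2: contraction.* Lemma S2 and (S3) imply $r_t/4\ge d_t/(6\ell)-\mathcal I/12$. Apply this to half of the first term in (S2) to obtain
$$
\mathbb EG(\Sigma_t)\ge\frac{r_t}4+\frac{d_t}{6\ell}-\frac7{12}\mathcal I .
$$
Let $\rho=1+1/(6\ell)$. Lemma S1 now gives
$$
\rho\,d_t+\frac{r_t}4\le d_{t-1}+\frac k{\beta_t}+\frac7{12}\mathcal I .
$$
Multiply by $w_t=\rho^{t-T}$ and sum over $t$. The terms in $d_t$ telescope, and $d_T\ge0$. With $W=\sum_tw_t$, we obtain
$$
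\frac S4\le w_1d_0+12k\sqrt\ell\sum_{t=1}^T\sqrt{w_t}+\frac7{12}W\mathcal I. \tag{S4}
$$

*Step 3: absorbing the information term.* We have $\log\rho\ge1/(6\ell+1)\ge1/(7\ell)$, so the choice of $T$ gives $w_1\le1/(2n)$. By Lemma S2, $w_1d_0\le\ell/2$. Summing the geometric series gives
$$
3\ell\le W=(6\ell+1)(1-\rho^{-T})\le7\ell,
\qquad
\sum_t\sqrt{w_t}\le\frac2{1-\rho^{-1}}\le14\ell .
$$
Substitute these bounds and (S1) into (S4):
$$
\frac S4\le\frac\ell2+168\,k\ell^{3/2}+\frac{49}{12}\,\ell J+\frac{49}{432}\,S .
$$
Since $S$ is finite and $49/432<1/8$, it follows that
$$
S\le\ell\,(1348\,k\sqrt\ell+33J). \tag{S5}
$$

*Step 4: the returned iterate.* The index $\tau$ is independent of the data and the trajectory. Hence
$$
\mathbb ER(\widehat\Sigma)=S/W\le450\,k\sqrt\ell+11J .
$$
By (S1) and (S5), $\mathcal I\le38k\sqrt\ell+2J$. Averaging (S3) over $\tau$ gives
$$
\mathbb E\Psi(\widehat\Sigma)\le\tfrac32(450k\sqrt\ell+11J)+\tfrac12(38k\sqrt\ell+2J)\le700\,k\sqrt\ell+18J .
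$$
The bound on $D$ follows from Lemma S2. ∎

## S3 Proof of Lemma S1

Condition on $y$ and $\Sigma_1,\dots,\Sigma_{t-1}$. For $0<\lambda\le1$, define
$$
Z(\lambda)=\int_{\Sigma_\star+\lambda(\mathcal C-\Sigma_\star)}e^{-\beta_tF_t(\Sigma)}\,d\Sigma
=\lambda^k\int_{\mathcal C}e^{-\beta_tF_t(\Sigma_\star+\lambda(\Sigma-\Sigma_\star))}\,d\Sigma .
$$
The set $\mathcal C$ is convex and contains $\Sigma_\star$, so the first domain of integration grows with $\lambda$. The left derivative of $Z$ at $1$ is therefore nonnegative. Differentiating the second expression and dividing by $Z(1)$ gives the standard inequality
$$
\mathbb E\big\{\langle\nabla F_t(\Sigma_t),\Sigma_t-\Sigma_\star\rangle\mid y,\Sigma_1,\dots,\Sigma_{t-1}\big\}\le k/\beta_t. \tag{S6}
$$

By (2), $\nabla F_t(\Sigma_t)=\nabla L(\Sigma_t)+\Sigma_{t-1}^{-1}-\Sigma_t^{-1}$. The three-point identity for Bregman divergences (Chen and Teboulle, 1993) takes the form
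$$
\langle\Sigma_{t-1}^{-1}-\Sigma_t^{-1},\,\Sigma_t-\Sigma_\star\rangle
=D(\Sigma_\star,\Sigma_t)-D(\Sigma_\star,\Sigma_{t-1})+D(\Sigma_t,\Sigma_{t-1}).
$$
It can be checked directly, since the log-determinants on the right cancel. The last divergence is nonnegative, so
$$
\langle\nabla F_t(\Sigma_t),\Sigma_t-\Sigma_\star\rangle\ge G(\Sigma_t)+D(\Sigma_\star,\Sigma_t)-D(\Sigma_\star,\Sigma_{t-1}).
$$
Take expectations and use (S6). ∎

## S4 Proof of Lemma S2

We have $D(\Sigma_\star,\Sigma)=\sum_i\{b_i-\log(1+b_i)\}$. For $b\ge0$,
$$
b-\log(1+b)\le\min(b^2,b)=\psi(b).
$$
For $b=-x$ with $0\le x\le1-\kappa^{-1}$,
$$
b-\log(1+b)=x^2\sum_{j\ge0}\frac{x^j}{j+2}\le x^2\Big(\frac12+\log\frac1{1-x}\Big)\le\ell\,\psi(b).
$$
Summing over the eigenvalues proves the first claim. For $\Sigma=U$, every $1+b_i$ lies in $[\kappa^{-1},1]$, so each summand is at most $\log\kappa$. ∎

## S5 Proof of Proposition 2

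We use the sampling and rounding algorithms of Lovász and Vempala (2006), started at an approximate minimizer found by the ellipsoid method. They give the following result. Let $\Theta$ be as in the proposition, and let $g$ be a convex function on $\Theta$, given by an evaluation oracle, with $\sup g-\inf g\le\Omega$. Then one can sample within total variation distance $\epsilon$ of the density proportional to $e^{-g}$ on $\Theta$. The number of operations and queries is polynomial in $k$, $\log(2\gamma)$, $\log(2+\Omega)$ and $\log(1/\epsilon)$.

Apply this with $g=\beta_tF_t$. One evaluation costs $O(n^3+kn^2)$ operations. By Condition 1,
$$
0\le\beta_tF_t\le\kappa\,(y^\top U^{-1}y+n)\quad\text{on }\mathcal C .
$$
Take $\epsilon=1/(Tn\kappa^2)$ in each of the $T$ rounds. This gives the stated running time.

Given $y$, the exact and approximate trajectories can be coupled so that they differ with probability at most $1/(n\kappa^2)$. On $\mathcal C$ we have
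$$
R\le\kappa^2\|z\|^2,\qquad \Psi\le n\kappa,\qquad D\le\ell n\kappa .
$$
The three expected losses therefore increase by at most $\mathbb E\|z\|^2/n$, $1$ and $\ell$.

Finally, take $M=I$ in (5) and use $\mathbb E(\zeta\mid z)=0$. This gives
$$
\mathbb E\|z\|^2-n=\mathbb E\{s(z)^\top z\}\le\tfrac12(J+\mathbb E\|z\|^2).
$$
Hence $\mathbb E\|z\|^2/n\le2+J$. ∎

## S6 Proof of Proposition 3

Let $\mathcal C$ consist of the matrices $\operatorname{diag}(v_1,\dots,v_k,1,\dots,1)$ with $v_i\in[1,\kappa]$. Draw the $v_i$ independently and uniformly from $\{1,\kappa\}$. It suffices to bound the Bayes risks under this prior.

The posterior probability $\pi_i=\mathbb P(v_i=\kappa\mid y)$ has odds
$$
\frac{\pi_i}{1-\pi_i}=\kappa^{-1/2}\exp\{(1-\kappa^{-1})y_i^2/2\}.
$$
When $|y_i|\le1$, this gives $\kappa^{-1/2}/2\le\pi_i\le2\kappa^{-1/2}\le1/8$.

Among all positive definite matrices, the posterior expectation of $D$ is minimized by $\mathbb E(\Sigma_\star\mid y)$. The minimum equals
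$$
\sum_{i\le k}\{\log\mathbb E(v_i\mid y)-\mathbb E(\log v_i\mid y)\}.
$$
Every summand is nonnegative. When $|y_i|\le1$, the $i$th summand is at least
$$
\log(\sqrt\kappa/2)-\tfrac18\log\kappa\ge\tfrac14\log\kappa .
$$
This event has probability greater than $1/3$. The Bayes risk for $D$ is thus at least $(k/12)\log\kappa\ge k\ell/24$.

For the other two losses, draw the $v_i$ uniformly from $\{1,2\}$. With $u=\widetilde\Sigma^{-1}y$, we have $R(\widetilde\Sigma)\ge\sum_{i\le k}(u_i-y_i/v_i)^2$. For any estimator $u$,
$$
\mathbb E\sum_{i\le k}(u_i-y_i/v_i)^2\ge k\,\mathbb E\{y_1^2\operatorname{Var}(v_1^{-1}\mid y_1)\}. \tag{S7}
$$
The last expectation is a positive absolute constant. Taking $\sigma=1$ and $u=y-\widehat f$ in (S7) also gives the lower bound on $\mathcal E$ mentioned after Corollary 1.

For $\Psi$, let $h(b)=b^2/2$ when $|b|\le1$ and $h(b)=|b|-1/2$ otherwise. The function $h$ is convex and $h\le\psi$. Each diagonal entry of a symmetric matrix is a convex combination of its eigenvalues, with doubly stochastic weights. Jensen's inequality therefore gives
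$$
\Psi(\widetilde\Sigma)\ge\sum_{i\le k}h\{v_i(\widetilde\Sigma^{-1})_{ii}-1\}.
$$
For every real $x$ we have $\max(|x-1|,|2x-1|)\ge1/3$, so $h(x-1)+h(2x-1)\ge1/18$. The Bayes risk for $\Psi$ is at least
$$
\frac k{18}\,\mathbb E\min\{\mathbb P(v_1=1\mid y_1),\ \mathbb P(v_1=2\mid y_1)\},
$$
which is again a positive absolute constant times $k$. ∎

## S7 Proof of Corollary 1

The density of $y$ is a Gaussian convolution, so it is positive and smooth. Tweedie's formula (Efron, 2011) states that
$$
\mathbb E(f\mid y)=y+\sigma^2\nabla\log p(y).
$$
In particular, $\nabla\log p(y)=-\sigma^{-2}\mathbb E(\varepsilon\mid y)$ is square integrable, and Condition 2 holds.

Fix $\Sigma_\star\in\mathcal C$. In the notation of Section S1,
$$
\widehat f-\mathbb E(f\mid y)=-\sigma^2\{\widehat\Sigma^{-1}y+\nabla\log p(y)\}
=-\sigma^2\Sigma_\star^{-1/2}\{B(\widehat\Sigma)z+s(z)\}.
$$
Given $y$, the estimator is independent of $f$, so $\mathcal E(\widehat f)=\mathbb E\|\widehat f-\mathbb E(f\mid y)\|^2$. Since $\Sigma_\star\succeq\sigma^2I$,
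$$
\mathcal E(\widehat f)\le2\sigma^2\{\mathbb ER(\widehat\Sigma)+J(\Sigma_\star)\}. \tag{S8}
$$
Apply Theorem 1 and take the infimum over $\Sigma_\star$. ∎

## S8 Proof of Corollary 2

Let $m=\lceil\log_2(2n^2a)\rceil$. For $1\le j\le d$, $1\le h\le H$ and $0\le r<m$, let $K^{(j,h,r)}$ be the symmetric matrix whose $(i,i')$ entry is
$$
e^{-u}u^r/r!,\qquad u=2^hs_-(x_{ij}-x_{i'j})^2 .
$$
Let $\mathcal V$ be the span of these matrices and $I$. Set
$$
\kappa=2+na,\qquad\mathcal C=\{\Sigma\in\mathcal V:\ \sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I\}.
$$
Condition 1 holds with $k\le dHm+1$.

Within $\mathcal V$, the model contains the Frobenius ball of radius $(\kappa-1)\sigma^2/2$ centered at $(\kappa+1)\sigma^2I/2$. It is contained in the concentric ball whose radius is $\sqrt n$ times larger. Proposition 2 therefore applies with $\gamma=\sqrt n$, using an orthonormal basis of $\mathcal V$.

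It remains to find a good reference matrix. For each $j$, choose $h$ with $s_j\in[2^{h-1}s_-,2^hs_-]$, and put $\lambda=1-s_j/(2^hs_-)\in[0,1/2]$. Then
$$
\exp\{-s_j(x_{ij}-x_{i'j})^2\}=\sum_{r\ge0}\lambda^r\,e^{-u}u^r/r! .
$$
The terms with $r\ge m$ sum to at most $2^{-m}$. Truncating each series gives a matrix $\widetilde K\in\mathcal V$ with
$$
\|\widetilde K-K\|_{\mathrm{op}}\le n\sigma^2a\,2^{-m}\le\sigma^2/(2n).
$$

The true covariance of $y$ is $\Gamma=\sigma^2I+K$. The matrix $\Sigma_\star=\sigma^2\{1+1/(2n)\}I+\widetilde K$ satisfies
$$
\Gamma\preceq\Sigma_\star\preceq\Gamma+(\sigma^2/n)I\preceq(1+1/n)\Gamma .
$$
Since $\|K\|_{\mathrm{op}}\le n\sigma^2a$, we have $\Sigma_\star\in\mathcal C$. The eigenvalues $\mu_i$ of $\Gamma^{-1}\Sigma_\star$ lie in $[1,1+1/n]$, so (1) gives
$$
J(\Sigma_\star)=\sum_{i=1}^n\frac{(\mu_i-1)^2}{\mu_i}\le\frac1n .
$$
Both $m$ and $\ell$ are $O\{\log(2na)\}$. The result follows from (S8), Theorem 1 and Proposition 2. ∎
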